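# Ground-state occupation numbers for a random matrix model of disordered bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state of a positive quadratic Hamiltonian of $N$ bosonic modes is a squeezed vacuum, fixed up to a rotation of the modes by $N$ occupation numbers. We determine their statistics in the model of Lueck, Sommers and Zirnbauer, where the stability matrix is a real Wishart matrix with $2N+l$ degrees of freedom. Conditioned on the characteristic frequencies, the occupation numbers form a Pfaffian process. When $l/N$ has a finite limit, their density converges to an explicit algebraic function and their bulk correlations are those of the GOE. The largest one obeys the Tracy–Widom law whenever $N$ and $l$ both tend to infinity. For fixed $l$ it is of order $\sqrt N$, with a limit law that has a power tail, and the total occupation has non-Gaussian fluctuations on the same scale. The limiting density persists for i.i.d. entries with all moments finite. It also gives the limiting spectrum of the geometric mean of a white Wishart matrix and the inverse of an independent copy.

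## I. INTRODUCTION

A system of coupled oscillators has quantum fluctuations even when no quasi-particle is excited. Measured against the vacuum of the clean system, the ground state of a disordered sample contains bosons, created in pairs by a Bogoliubov transformation. Depending on the context, one speaks of the depletion of a condensate, the reduction of an ordered magnetic moment, or the squeezing of light. How are these bosons shared among the modes? Can a single mode hold many of them? How much does their number vary from sample to sample?

The analogous question for fermions is settled by symmetry. The Bogoliubov group is compact, and an invariant ensemble of Hamiltonians has uniformly distributed Gaussian eigenstates [4]. For bosons no uniform distribution exists, and ensembles of Gaussian states have been defined by prescribing the energy, the squeezing strengths, or other constraints [5–7]. Here we let a random Hamiltonian select the state.

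We use the model of Lueck, Sommers and Zirnbauer [1]. With $\xi=(q_1,\dots,q_N,p_1,\dots,p_N)^t$, it reads
$$H=\tfrac12\,\xi^th\,\xi,\qquad h=VV^t,\tag{1.1}$$
where $V$ is a $2N\times M$ matrix of independent standard real Gaussians and $l=M-2N\ge0$. The frequencies $\omega_1<\dots<\omega_N$ of $H$ form a Muttalib–Borodin ensemble and are well understood [1–3]. In particular, their bulk correlations at fixed $l$ are of GUE type. To our knowledge, the statistics of the ground state have not been studied.

Let $a_j=(q_j+\mathrm ip_j)/\sqrt2$. These operators annihilate the ground state of the averaged Hamiltonian. The *occupation numbers* $n_1\ge\dots\ge n_N$ are the eigenvalues of the matrix $\langle a_i^\dagger a_j\rangle$ in the ground state of $H$. We write $\delta=l/M$.

The contents and results are as follows. Sects. II and III express the $n_j$ through a Gaussian matrix whose variances depend on the frequencies, and Sect. IV gives their correlation functions at fixed frequencies.

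*The bulk.* Let $N\to\infty$ and let $\delta$ tend to a limit in $[0,1)$, again called $\delta$. We show in Sects. IV C and V that $N^{-1}\sum_j\delta_{n_j}$ converges weakly, in probability, to the density
$$\varrho_\delta(n)=\frac{4}{\pi(1-\delta)\,\kappa}\sqrt{\frac{1-\delta\kappa}{\kappa-1}}\qquad(0<n<\delta^{-1/2}-1),\tag{1.2}$$
where $\kappa>1$ solves $\delta\kappa^2+(3-\delta)\kappa+1=4(1+n)^2$. For $l=o(N)$, which includes the setting of [1], this becomes
$$\varrho_0(n)=\frac{6\sqrt3}{\pi\,(2n+1)(2n+3)\sqrt{n(n+2)}}\qquad(0<n<\infty).\tag{1.3}$$
At every interior point $n$ of the support, the points $N\varrho_\delta(n)(n_j-n)$ converge in law to the bulk process of the Gaussian *Orthogonal* Ensemble.

*Other entry distributions.* In Sect. V C we extend (1.2) to i.i.d. entries from a fixed law with mean zero, variance one and all moments finite. The same argument applies to two independent such matrices $h_1,h_2$ of size $d\le M$, with $d/M\to1-\delta>0$. The limiting spectrum of the geometric mean $h_1^{-1}\#h_2$ is then the law of $\mathrm e^{\pm2r}$, where the sign is fair and $\sinh^2r$ has density $\varrho_\delta$. All other results of the paper are for Gaussian entries.

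*The upper edge for large $l$.* If $N\to\infty$ and $l\to\infty$, at any relative rate, then (Sect. VI A)
$$\Big(\frac{32\,l^2}{(1-\delta)(5-\delta)}\Big)^{1/3}\Big(\sqrt\delta\,(n_1+1)-1\Big)\ \Longrightarrow\ \mathrm{TW}_{\rm GOE},\qquad\delta=l/M.\tag{1.4}$$
Any fixed number of the largest $n_j$, scaled in this way, converge jointly to the GOE edge process.

*The upper edge for fixed $l$.* Let $Y_1<Y_2<\dots$ be the hard-edge limit of the $\sqrt N\omega_j$ found in [1, 2]. Independently, let $G_{ij}=G_{ji}$ $(i\le j)$ be independent circular complex Gaussians with $\mathbb E|G_{ij}|^2=1+\delta_{ij}$. We prove in Sect. VI B that
$$\mathcal Z_{ij}=\frac{G_{ij}}{\sqrt{2(Y_i+Y_j)}}\tag{1.5}$$
is almost surely a compact operator on $\ell^2$. The numbers $n_j/\sqrt N$ converge jointly in law to the eigenvalues $\nu_1\ge\nu_2\ge\dots>0$ of $\mathcal Z\mathcal Z^\dagger$, and
$$\mathbb P(\nu_1>t)\sim\frac{(2t)^{-l-1}}{\Gamma\big((l+3)/2\big)}\qquad(t\to\infty).\tag{1.6}$$
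These heavily occupied modes are visible in the total occupation $\mathcal N=\sum_jn_j$. For fixed $l$ we find in Sect. VI C that
$$\frac{\mathcal N-N/2}{\sqrt N}\Longrightarrow\Xi_l,\qquad\liminf_{t\to\infty}\,t^{l+1}\,\mathbb P(|\Xi_l|>t)>0.\tag{1.7}$$
Thus the fluctuations have the size suggested by the central limit theorem but are not Gaussian.

Several ingredients come from earlier work. The coordinates of Sect. III were introduced in [1], where they serve to integrate out the Bogoliubov transformation. With deterministic parameters, the resulting Gaussian matrix is the perturbed symmetric Laguerre ensemble of FitzGerald and Warren [8]. Its eigenvalue law belongs to symmetrized last passage percolation, for which Pfaffian formulas are known, as is the GOE edge limit for equal parameters [9–12]. For the unsymmetrized analogue with varying parameters see [13, 14]. We derive the kernel in the form we need, without claiming it as new. Our contribution is the identification with the ground state and the limit laws (1.2)–(1.7).

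As for matrix means, the harmonic mean of Wishart matrices was treated by Lodhia [15]. The matrix $h_1^{-1}\#h_2$ is the optimal transport map between centered Gaussian laws with covariances $h_1$ and $h_2$ [16]. The transport *cost* involves only traces and the spectrum of $h_1h_2$, and has been analyzed in high dimension [17]. We know of no earlier determination of the spectrum of the map.

## II. THE GROUND STATE OF A STABLE MOTION

Let $J$ be the symplectic unit matrix. By Williamson's theorem,
$$h=g\,\hat\omega\,g^t,\qquad g\in\mathrm{Sp}_{2N}(\mathbb R),\qquad\hat\omega=\mathrm{diag}(\omega,\omega),\quad\omega=\mathrm{diag}(\omega_1,\dots,\omega_N).\tag{2.1}$$
For distinct frequencies, $g$ is unique up to right multiplication by an $N$-dimensional torus. In the canonical variables $g^t\xi$ the ground state is the standard vacuum. Its covariance matrix $\Sigma_{ab}=\langle\xi_a\xi_b+\xi_b\xi_a\rangle$ is therefore
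$$\Sigma=(gg^t)^{-1}.$$

Write $g=k\,\mathrm{diag}(\mathrm e^r,\mathrm e^{-r})\,k'$ with $k,k'$ in the maximal compact subgroup $\mathrm U_N$. In the modes rotated by $k$, the state is a product of squeezed vacua. Hence $n_j=\sinh^2r_j$, where $\mathrm e^{\pm2r_j}$ are the eigenvalues of $\Sigma$, or equally of $g^tg$. The law of $h$ is $\mathrm U_N$-invariant, so the rotation may be taken Haar distributed and independent of the $n_j$. The occupation numbers thus determine the law of the whole state.

We record two more facts. First, for positive matrices $h_1,h_2$ the equation $\Sigma h_1\Sigma=h_2$ has a unique positive solution, the geometric mean
$$h_1^{-1}\#h_2=h_1^{-1/2}\big(h_1^{1/2}h_2h_1^{1/2}\big)^{1/2}h_1^{-1/2}.\tag{2.2}$$
It increases with $h_2$ because the square root is operator monotone. It decreases with $h_1$ because its inverse is $h_2^{-1}\#h_1$. Since $(g^t)^{-1}=JgJ^{-1}$, we have
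$$\Sigma=h^{-1}\#(JhJ^{-1}).\tag{2.3}$$

Second, the nonzero eigenvalues of the Hermitian $M\times M$ matrix $\mathrm iV^tJV$ are $\pm\omega_j$. Appending a column to $V$ borders this matrix by one row and one column. Cauchy interlacing then gives
$$\omega_{j-m}^{(l+m)}\le\omega_j^{(l)}\le\omega_j^{(l+m)},\tag{2.4}$$
where the superscript is the value of $M-2N$ and the first inequality requires $m<j$.

## III. PROBABILITY MEASURE

### A. The Bogoliubov transformation at fixed frequencies

We use two results from Sects. III B and III C of [1]. The first is that in the coordinates (2.1) the Lebesgue measure $dh$ is the product of a measure for $\omega$ and the invariant measure for $g$. Choose $g$ uniformly within its torus coset. The Wishart density is proportional to $\mathrm{Det}(h)^{(l-1)/2}\mathrm e^{-\mathrm{Tr}\,h/2}$, so the law of $g$ given $\omega$ is proportional to
$$\exp\big(-\tfrac12\mathrm{Tr}\,\hat\omega\,g^tg\big)\,dg.$$
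The Haar measure $dg$ is invariant under transposition, and $g^tg$ depends only on the coset $g^t\mathrm U_N$.

The second result is that these cosets are parametrized by complex symmetric $N\times N$ matrices $Z$, in such a way that the invariant measure is Lebesgue measure and
$$g^tg=W^{-1}\begin{pmatrix}(1+ZZ^\dagger)^{1/2}&Z\\ Z^\dagger&(1+Z^\dagger Z)^{1/2}\end{pmatrix}^2W.$$
Here $W$ is a fixed unitary matrix commuting with $\hat\omega$. It follows that the $n_j$ are the eigenvalues of $ZZ^\dagger$, and that
$$\tfrac12\mathrm{Tr}\,\hat\omega\,g^tg=\sum_i\omega_i+\sum_{i,j}(\omega_i+\omega_j)|Z_{ij}|^2.$$
(The last display of Sect. III C in [1] has an extra factor 2 in this quadratic form, which only affects a constant there. The coefficient is easily checked for $N=1$, where $\frac12\mathrm{Tr}\,h=\omega\cosh2r$.) We conclude that
$$Z_{ij}=\frac{G_{ij}}{\sqrt{2(\omega_i+\omega_j)}},\tag{3.1}$$
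with $G$ as in (1.5) and independent of the frequencies.

Put $s_j=2n_j$. The Takagi decomposition $Z=U\sqrt n\,U^t$ has Jacobian $\prod_{i<j}|s_i-s_j|$, and the Gaussian weight becomes $\exp(-\mathrm{Tr}\,\omega UsU^\dagger)$. The Harish-Chandra–Itzykson–Zuber integral over $U$ cancels the Jacobian. As in Sect. 6 of [8], the conditional density of the ordered $s_j$ is therefore
$$\mathrm{const}(\omega)\,\mathrm{Det}\big(\mathrm e^{-\omega_is_j}\big)_{i,j=1}^N.\tag{3.2}$$

### B. Moments of the frequencies

According to [1], the frequencies have a density proportional to
$$\prod_{i<j}(\omega_i-\omega_j)^2(\omega_i+\omega_j)\prod_j\omega_j^l\mathrm e^{-\omega_j}=\mathrm{Det}(\omega_j^{i-1})\,\mathrm{Det}(\omega_j^{\alpha_i})\prod_j\mathrm e^{-\omega_j},\tag{3.3}$$
with $\alpha_i=l+2i-2$. For arbitrary $\alpha_i>-1$, the integral of the right-hand side over $\mathbb R_+^N$ is $N!\prod_i\Gamma(\alpha_i+1)\prod_{i<j}(\alpha_j-\alpha_i)$. Multiplying the second determinant by $\sum_j\omega_j^m$ produces the sum of the $N$ determinants in which one $\alpha_i$ is raised by $m$. For nonzero integers $m\ge-l$ this gives
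$$\mathbb E\sum_j\omega_j^m=\frac1m\oint\frac{\Gamma(\alpha+1+m)}{\Gamma(\alpha+1)}\prod_i\Big(1+\frac m{\alpha-\alpha_i}\Big)\frac{d\alpha}{2\pi\mathrm i},\tag{3.4}$$
where the contour encloses the $\alpha_i$ and no other pole.

We shall need the inverse moments $T_m=\sum_j\omega_j^{-m}$ for $1\le m\le l$. Replace $m$ by $-m$ in (3.4). The ratio of Gamma functions becomes $1/(\alpha(\alpha-1)\cdots(\alpha-m+1))$. On expanding the contour to infinity, the residues at $0,\dots,m-1$ add up to a divided difference of
$$\Pi_m(\alpha)=\prod_i\Big(1+\frac m{\alpha_i-\alpha}\Big).$$
Infinity contributes only for $m=1$. Hence, for some $\alpha^*\in[0,m-1]$,
$$\mathbb ET_1=\prod_i(1+\alpha_i^{-1})-1,\qquad\mathbb ET_m=\frac{\Pi_m^{(m-1)}(\alpha^*)}{m!}\quad(m\ge2).\tag{3.5}$$

Fix $m$ and let $l\to\infty$. Uniformly in $N$ and in $\alpha\in[0,m-1]$, comparison with telescoping sums gives
$$\Pi_m\sim\delta^{-m/2},\qquad(\log\Pi_m)^{(r)}\sim\frac m2\,(r-1)!\,\frac{1-\delta^r}{l^r}\quad(r\ge1).$$
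Introduce the scales $\omega_*=l\sqrt\delta$ and $L=l(1-\delta)=2Nl/M$. For $m\ge2$ and large $l$ we obtain
$$\mathbb ET_m\le C_mL\,\omega_*^{-m},\qquad\mathbb ET_3\sim\frac{5-\delta}8\,L\,\omega_*^{-3}.\tag{3.6}$$
Moreover, $\prod_i(1+2/\alpha_i)=1/\delta$ and $(1+1/\alpha)^2/(1+2/\alpha)=1+1/(\alpha(\alpha+2))$, so that
$$\mathbb ET_1=\delta^{-1/2}-1+O(1/\omega_*).\tag{3.7}$$

## IV. EXACT SOLUTION AT FIXED FREQUENCIES

In this section the $\omega_j$ are arbitrary distinct positive numbers.

### A. $m$-level correlation functions

Define
$$B(z)=\prod_j\frac{\omega_j+z}{\omega_j-z},\qquad\phi(s)=\oint B(z)\,\mathrm e^{-zs}\frac{dz}{2\pi\mathrm i},\tag{4.1}$$
with a contour in the right half plane that runs *clockwise* around the $\omega_j$. Set
$$K(s,t)=\int_0^\infty\phi(s+r)\phi(t+r)\,dr,\qquad S(s,t)=K(s,t)+\tfrac12\phi(s)\Big(1-\int_t^\infty\phi\Big).\tag{4.2}$$
We are going to show that the correlation functions of (3.2) are
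$$R_m(s_1,\dots,s_m)=\mathrm{Pf}\begin{pmatrix}-\partial_2S(s_i,s_j)&S(s_i,s_j)\\-S(s_j,s_i)&\frac12\mathrm{sgn}(s_i-s_j)-\int_{s_j}^{s_i}S(t,s_j)\,dt\end{pmatrix}_{i,j=1}^m.\tag{4.3}$$

The form of (4.2) and (4.3) is preserved by the rescaling $\phi(s)\to\sigma\phi(s_0+\sigma u)$. With the sine kernel for $S$, formula (4.3) defines the GOE bulk process. With the Airy function for $\phi$, it defines the GOE edge process [18].

### B. Verification of the kernel

Suppose first that $N$ is even. Let $\mathcal V$ be the span of the functions $\mathrm e^{-\omega_js}$, and put $(\varepsilon f)(t)=\frac12\int_0^\infty\mathrm{sgn}(t-t')f(t')\,dt'$. We use the general Pfaffian formula for a density given by one determinant [10, 19], in the following form. If an antisymmetric $D\in\mathcal V\otimes\mathcal V$ satisfies
$$\int_0^\infty D(s,t)\,(\varepsilon f)(t)\,dt=f(s)\qquad(f\in\mathcal V),\tag{4.4}$$
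then (4.3) holds with
$$S(s,t)=\int_t^\infty D(s,t')\,dt'-\tfrac12\int_0^\infty D(s,t')\,dt'.\tag{4.5}$$

We claim that the required kernel is
$$D=\tfrac12(\partial_s-\partial_t)K=\oint\!\!\oint\frac{w-z}{2(z+w)}\,B(z)B(w)\,\mathrm e^{-zs-wt}\frac{dz\,dw}{(2\pi\mathrm i)^2}.$$
For $f(t)=\mathrm e^{-\omega_jt}$ we have $\varepsilon f=(\frac12-f)/\omega_j$. After the $t$-integration in (4.4), the $w$-integrand is
$$B(w)\,\frac{w-z}{2(z+w)}\,\frac{\omega_j-w}{2\omega_j\,w\,(w+\omega_j)}.$$
Evaluate its integral by the residues outside the contour. The point $w=-\omega_j$ is regular, since $B$ vanishes there. The contributions from $0$ and $\infty$ cancel, since $B(0)=B(\infty)=1$. The pole at $w=-z$ leaves
$$B(-z)\,\frac{\omega_j+z}{2\omega_j(\omega_j-z)}.$$
As $B(z)B(-z)=1$, the $z$-integral equals $\mathrm e^{-\omega_js}$. This proves (4.4).

In the same way, the $w$-integral for $\int_0^\infty D(s,t)\,dt$ is $B(-z)-1$, so that $\int_0^\infty D(s,t)\,dt=-\phi(s)$. Also $(\partial_s+\partial_t)K=-\phi(s)\phi(t)$, whence $D=-\partial_tK-\frac12\phi(s)\phi(t)$. Inserting both relations in (4.5) yields (4.2).

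For odd $N$, adjoin a frequency $\omega_{N+1}$ and send it to infinity. The additional row and column of (3.1) tend to zero. In $\phi$, the new exponential has a coefficient $O(\omega_{N+1})$, while the other coefficients converge to their values for size $N$. Both sides of (4.3) therefore pass to the limit on $(0,\infty)^m$.

### C. Asymptotics in the bulk

Suppose that $\mu_N=N^{-1}\sum_j\delta_{\omega_j/N}$ converges weakly to a probability measure $\mu$ on $(0,\infty)$. The function
$$\theta(k)=\int\frac{2x}{x^2+k^2}\,d\mu(x)\qquad(k>0)\tag{4.6}$$
is strictly decreasing. Let $k(s)$ be its inverse. We show that for $0<s_0<\theta(0+)$,
$$\frac1N\,S\Big(s_0+\frac uN,\,s_0+\frac vN\Big)\longrightarrow\frac{\sin\big(k(s_0)(u-v)\big)}{\pi(u-v)},\tag{4.7}$$
locally uniformly and together with the $v$-derivative.

Define $\theta_N$ by (4.6) with $\mu_N$ in place of $\mu$. For large $N$ there is a unique $k_N$ with $\theta_N(k_N)=s_0$, and $k_N\to k(s_0)$. Write $B(N\zeta)\mathrm e^{-N\zeta s_0}=\mathrm e^{Nf(\zeta)}$. Let $\mathcal C$ be the upward contour made of the *left* half of the circle $|\zeta|=k_N$ and the rays $a\pm\mathrm i(k_N+2a)$, $a\ge0$.

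To estimate $f$, note that for $\zeta=a+\mathrm ib$ and $x>0$,
$$\log\Big|\frac{x+\zeta}{x-\zeta}\Big|=\mathrm{artanh}\frac{2ax}{x^2+|\zeta|^2}.$$
On the semicircle $a\le0$. The series of artanh and Jensen's inequality give $\mathrm{Re}f\le-|as_0|^3/3$ there. For $0\le a\le|b|$, the inequality $\log t\le\frac12(t-t^{-1})$, valid for $t\ge1$, gives
$$\log\Big|\frac{x+\zeta}{x-\zeta}\Big|\le\frac{2ax}{|x^2-\zeta^2|}\le\frac{2ax}{x^2+b^2-a^2}.\tag{4.8}$$
On the rays $b^2-a^2\ge(k_N+a)^2$, and so $\mathrm{Re}f\le-a\,\big(s_0-\theta_N(k_N+a)\big)$. Thus $|\mathrm e^{Nf}|\le1$ on $\mathcal C$. It tends to zero except at the corners $\pm\mathrm ik_N$, and it is at most $\mathrm e^{-cNa}$ for $a\ge1$.

Let $\mathcal C_+$ be obtained from $\mathcal C$ by replacing the semicircle with two straight segments through a positive point smaller than both $k_N$ and $\omega_1/N$. The contour in (4.1) can be opened to $\mathcal C_+$, and then
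$$\frac1NK\Big(s_0+\frac uN,s_0+\frac vN\Big)=\int_{\mathcal C_+}\!\int_{\mathcal C_+}\frac{\mathrm e^{Nf(\zeta)+Nf(\eta)-\zeta u-\eta v}}{\zeta+\eta}\,\frac{d\zeta\,d\eta}{(2\pi\mathrm i)^2}.$$
Here and during the deformation, $\zeta+\eta$ vanishes on the initial and final contours only at opposite corners. The arcs involved have distinct tangent directions there, so the singularity is integrable.

Move $\eta$ to $\mathcal C$. The pole $\eta=-\zeta$ is crossed exactly when $\zeta$ lies on the two segments, and its residue contributes
$$\int_{-\mathrm ik_N}^{\mathrm ik_N}\mathrm e^{-\zeta(u-v)}\frac{d\zeta}{2\pi\mathrm i}=\frac{\sin k_N(u-v)}{\pi(u-v)}.$$
Next move $\zeta$ to $\mathcal C$, which crosses no pole. After scaling by $k_N$ the contour no longer depends on $N$, and the integral over $\mathcal C\times\mathcal C$ tends to zero by dominated convergence.

For the same reason $N^{-1}\phi(s_0+u/N)\to0$. The integral $\int_{s_0+v/N}^\infty\phi$ tends to $1$, the residue at $\zeta=0$. Derivatives only insert powers of $\zeta$ or $\eta$, so (4.7) follows. Hadamard's inequality bounds the rescaled $R_m$ by $C^mm^{m/2}$ on compact sets. Hence the rescaled point process converges in law to the GOE bulk process.

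In particular, $N^{-1}R_1(s)\to k(s)/\pi$. No mass is lost in this limit, because
$$\int_0^{\theta(0+)}k(s)\,ds=\int_0^\infty\theta(k)\,dk=\pi.$$
By Scheffé's lemma the mean density converges in $L^1$. Resampling the entries $Z_{ij}=Z_{ji}$, $i\le j$, for one value of $j$ is a perturbation of rank at most two. The Efron–Stein inequality therefore bounds the variance of the empirical distribution function by $O(1/N)$. We conclude that the empirical measure of the $n_j=s_j/2$ converges in probability to the density
$$\varrho(n)=\frac2\pi\,k(2n).\tag{4.9}$$
Up to scale, *the density of occupation numbers is the inverse function of $\theta$.*

## V. LARGE-$N$ LIMIT OF THE 1-POINT DENSITY

We return to random frequencies. It suffices to verify the hypothesis of Sect. IV C in probability, since one can pass to almost surely convergent subsequences and then average the conditional laws. The same remark will apply in Sect. VI A.

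### A. The cubic equation

Let $l/N\to\lambda<\infty$, so that $\delta=\lambda/(\lambda+2)$ in the limit. We need the Green's function of the frequencies, which for $\lambda=0$ was found in [1] (see also [3]). Substituting $\alpha=N\beta$ in (3.4) gives, for $m\ge1$,
$$\mathbb E\int x^md\mu_N\to\frac1m\oint z(\beta)^m\frac{d\beta}{2\pi\mathrm i},\qquad z(\beta)=\beta\Big(\frac{\beta-\lambda}{\beta-\lambda-2}\Big)^{1/2}=\beta+1+O(\beta^{-1}),$$
the contour being a large circle. These moments grow at most exponentially, so $\mathbb E\mu_N$ converges to a compactly supported measure $\mu$. Resampling a column of $V$ changes $\mathrm iV^tJV$ by a matrix of rank at most two. Efron–Stein then shows that $\mu_N\to\mu$ in probability.

Let $\beta(z)$ be the inverse of $z(\beta)$ near infinity. By partial integration the $m$th moment of $\mu$ is $-\oint\beta(z)z^{m-1}dz/2\pi\mathrm i$. This says that $\beta(z)=z\,w(z)$, where
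$$w(z)=1+\int\frac{d\mu(x)}{x-z}.$$
Squaring the definition of $z(\beta)$, we arrive at
$$(zw-\lambda)(1-w^2)=2.\tag{5.1}$$
By analytic continuation this holds off $[0,\infty)$. An atom of $\mu$ at zero would make the left-hand side unbounded as $z\to0-$. So there is none, and Sect. IV C applies.

### B. Solution for the density

Put $z=\mathrm ik$ with $k>0$, and write $w=a+\mathrm ib$. Then $b>0$, and $a=1+\theta(k)/2$ equals $1+n$ when $k=k(2n)$.

For imaginary $z$, Eq. (5.1) is invariant under $w\to-\bar w$. Its roots are therefore $\pm a+\mathrm ib$ and a purely imaginary number $\mathrm ic$. With $\kappa=a^2+b^2$, Vieta's relations read
$$2b+c=-\lambda/k,\qquad\kappa+2bc=1,\qquad\kappa c=-(\lambda+2)/k.$$
They give $2b=-c(1-\delta\kappa)$ and $\kappa-1=c^2(1-\delta\kappa)$. Since $b>0>c$, we have $1<\kappa<1/\delta$. Eliminating $b$ and $c$ yields
$$k=\frac2{(1-\delta)\kappa}\sqrt{\frac{1-\delta\kappa}{\kappa-1}},\qquad4a^2=4\kappa-(\kappa-1)(1-\delta\kappa).$$
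The first formula maps $(1,1/\delta)$ bijectively onto $(0,\infty)$, and $a$ correspondingly ranges over $(1,\delta^{-1/2})$. Together with (4.9) and (4.7), this proves (1.2) and the GOE bulk limit. For $\delta=0$ one has $\kappa=(2n+1)(2n+3)/3$, which gives (1.3).

### C. Generalization

Now let the entries of $V$ be i.i.d. from a fixed law with mean zero, variance one and all moments finite. Rescale $h$ to $VV^t/M$, which does not change (2.3). We treat two kinds of pairs $(h_1,h_2)$ of size $d\le M$, with $d/M\to1-\delta>0$:

- the pair $(h,JhJ^{-1})$, with $d=2N$;
- two independent copies of $h$, built from $d\times M$ matrices.

Such sample covariance matrices have bounded norm with probability tending to one. They are asymptotically free of each other and of bounded deterministic matrices (apply Theorem 5.4.5 of [20] to Wigner matrices having $V$ as an off-diagonal block). Since $J$ is unitary and traceless, the definition of freeness shows that $h$ and $JhJ^{-1}$ are asymptotically free as well. In both cases, then, $(h_1,h_2)$ converges to the same free Marchenko–Pastur pair.

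For $\epsilon>0$, the matrix $\Sigma_\epsilon=(h_1+\epsilon)^{-1}\#(h_2+\epsilon)$ is a norm limit of polynomials in $h_1,h_2$, uniformly on bounded sets. Its spectral measure therefore has a limit that depends only on $\delta$ and $\epsilon$.

To remove $\epsilon$, change one argument at a time. By the monotonicity noted after (2.2), each change moves all ordered eigenvalues $\gamma_i$ in one direction. Their product is $(\mathrm{Det}\,h_2/\mathrm{Det}\,h_1)^{1/2}$. Hence
$$\frac1d\sum_i\big|\log\gamma_i(\Sigma_\epsilon)-\log\gamma_i(\Sigma_0)\big|\le\frac1{2d}\sum_{a=1,2}\log\mathrm{Det}(1+\epsilon h_a^{-1}).\tag{5.2}$$

The right-hand side only grows if $V$ is replaced by its first $d$ columns $V'$. For this square matrix, $d^{-1}\log\mathrm{Det}(V'V'^t/d)\to-1$ in probability [21]. In particular, $h$ is invertible with probability tending to one. The value $-1$ is also the mean of $\log x$ under the square Marchenko–Pastur law $\mu_{\rm MP}$. The bound (5.2) is thus asymptotically at most
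$$\int\log\Big(1+\frac\epsilon{(1-\delta)x}\Big)d\mu_{\rm MP}(x),$$
which vanishes as $\epsilon\to0$.

So $h_1^{-1}\#h_2$ has the same limiting spectrum in all these cases. By (2.3) and Sect. V B, the Gaussian case identifies it as the law of $\mathrm e^{\pm2r}$ with $\sinh^2r$ distributed according to $\varrho_\delta$. For $\delta=0$ its density is
$$\frac{12\sqrt3\;\gamma(1+\gamma)}{\pi(1+\gamma^2)(1+4\gamma+\gamma^2)\sqrt{1+6\gamma+\gamma^2}}\qquad(\gamma>0).\tag{5.3}$$

## VI. THE MOST HIGHLY OCCUPIED MODES

### A. Asymptotics for large $l$

We first take deterministic frequencies satisfying
$$\omega_1^{-3}/T_3\to0,\tag{6.1}$$
and show that the points $(s_j-2T_1)/\sigma$, with $\sigma=(2T_3)^{1/3}$, converge to the GOE edge process.

Put $x_j=\sigma\omega_j$, so that $\sum_jx_j^{-3}=\frac12$ and $x_1\to\infty$. Then
$$\sigma\phi(2T_1+\sigma u)=\int\mathrm e^{F(\zeta)-\zeta u}\frac{d\zeta}{2\pi\mathrm i},\qquad F(\zeta)=\sum_j\Big(\log\frac{x_j+\zeta}{x_j-\zeta}-\frac{2\zeta}{x_j}\Big).$$
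We integrate upward along the segment from $1-2\mathrm i$ to $1+2\mathrm i$ and the rays $a(1\pm2\mathrm i)$, $a\ge1$. Opening the contour in this way is allowed because $2T_1/\sigma\ge x_1^2\to\infty$, so the argument of $\phi$ is positive.

On compact sets, $F(\zeta)=\zeta^3/3+O(x_1^{-2})$. On the rays, (4.8) gives
$$\mathrm{Re}F\le-\sum_j\frac{6a^3}{x_j(x_j^2+3a^2)}\le-\frac{3a^3}{1+3a^2/x_1^2}.$$
By dominated convergence the rescaled $\phi$ and its derivative tend to $\mathrm{Ai}$ and $\mathrm{Ai}'$. On any half-line $u\ge-u_0$ they are eventually bounded by $C\mathrm e^{-u}$.

It follows that the rescaled kernel obeys $|S(u,v)|\le C\mathrm e^{-u}$ and $|\partial_vS(u,v)|\le C\mathrm e^{-u-v}$, and that the lower right entry of (4.3) is bounded. The correlation functions thus converge under the bound $C^mm^{m/2}\prod_i\mathrm e^{-u_i}$. This implies joint convergence in law of the largest points.

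It remains to control the random frequencies. Let $N,l\to\infty$, so that $L\to\infty$. On the convex set of ordered frequencies, the density (3.3) is $\mathrm e^{-U}$ with $\mathrm{Hess}\,U\ge\mathrm{diag}(l/\omega_j^2)$. The Brascamp–Lieb inequality $\mathrm{Var}\,T\le\mathbb E\langle\nabla T,(\mathrm{Hess}\,U)^{-1}\nabla T\rangle$ [22] and (3.6) give
$$\mathrm{Var}\,T_m\le\frac{m^2}l\,\mathbb ET_{2m}\le C_m\,\omega_*^{-2m}.$$
Combining this with (3.6) and (3.7), we have in probability
$$T_1=\delta^{-1/2}-1+O(\omega_*^{-1}),\qquad T_3\sim\frac{5-\delta}8L\omega_*^{-3},\qquad\omega_1^{-3}\le T_4^{3/4}=O(L^{3/4}\omega_*^{-3}).\tag{6.2}$$
Thus (6.1) holds. The error in $T_1$ is negligible against $\sigma\asymp L^{1/3}/\omega_*$, and $\sigma^3\sim(1-\delta)(5-\delta)/(4l^2\delta^{3/2})$. With $n_j=s_j/2$ this proves (1.4).

### B. Asymptotics for fixed $l$

Now fix $l$. Put $y_j=\sqrt N\omega_j$ for $j\le N$, and $y_j=\infty$ for $j>N$. By Sect. V E of [1] and Theorem 4.5 of [2], these points converge to the determinantal process $Y$ with kernel
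$$\mathcal K(y,y')=2\int_0^1p(ty)\,q(ty')\,dt,$$
where
$$p(y)=\sum_{n\ge0}\frac{(-y)^n}{n!\,\Gamma\big(\frac{l+n+1}2\big)},\qquad q(y)=\sum_{n\ge0}\frac{(-1)^ny^{2n+l}}{n!\,(2n+l)!}.$$
The kernels converge locally uniformly on $[0,\infty)^2$, by dominated convergence in the double contour integral of [1]. Near zero the two-point function is $O(y^ly'^l)$, and so
$$\mathbb P(Y_1\le t)\sim\int_0^t\mathcal K(y,y)\,dy\sim\frac{t^{l+1}}{(l+1)!\,\Gamma\big((l+3)/2\big)}\qquad(t\to0).\tag{6.3}$$

We need two supplements. First, no $y_j$ escapes to infinity. If the parameter $l$ is replaced by any sequence $l_N\to\infty$, then (3.6) and (6.2) give, in probability,
$$\omega_j\le\frac{T_2}{T_3-j\omega_1^{-3}}=O\big(l_N^{3/2}N^{-1/2}\big).$$
By (2.4) the same bound holds for fixed $l$. As $l_N$ may grow arbitrarily slowly, $y_j$ is tight.

Second, (2.4) gives $\omega_j^{(l)}\ge\omega_1^{(l+j-1)}$. Applying (3.6) with parameter $l+j-1$, we get $\mathbb Ey_j^{-m}\le C_mj^{1-3m/2}$ for large $j$. Hence for each integer $m\ge4$, uniformly in $N$,
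$$\big(\mathbb E\,y_j^{-m}\big)^{1/m}\le C_m\,j^{-5/4}\qquad(j\ge j_0(m)).\tag{6.4}$$
By Fatou's lemma this also holds for $Y_j$. In particular, $(1/y_j)$ converges in law to $(1/Y_j)$ in $\ell^1$.

By (3.1), the matrix $N^{-1/4}Z$ is given by (1.5) with $y$ in place of $Y$. Its finite corners therefore converge in law to those of $\mathcal Z$. To control the rest, let $Z^{(r)}$ be the part of $N^{-1/4}Z$ with $2^r<\max(i,j)\le2^{r+1}$. The coefficients of the $G_{ij}$ in this part are at most $y_{2^r}^{-1/2}$.

A moment of the operator norm is a convex and even function of each coefficient, so it can only grow when all coefficients in the corner of size $2^{r+1}$ are raised to this value. That corner of $G$ has norm $O(2^{r/2})$ in every $L^p$. Using (6.4), we obtain for large $r$
$$\big(\mathbb E\|Z^{(r)}\|^{2m}\big)^{1/2m}\le C_m\,2^{r/2}\,2^{-5r/8}=C_m\,2^{-r/8}.\tag{6.5}$$
This bound is summable, is uniform in $N$, and applies to $\mathcal Z$ too. Thus $\mathcal Z$ is almost surely the norm limit of its corners, and $N^{-1/4}Z$ converges to it in law in operator norm. The convergence of the $n_j/\sqrt N$ follows. Every corner of $\mathcal Z$ is almost surely invertible, so all $\nu_j$ are positive.

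For the tail of $\nu_1$, note that $|\mathcal Z_{11}|^2$ is conditionally exponential with rate $2Y_1$. By (6.3),
$$\mathbb P\big(|\mathcal Z_{11}|^2>t\big)=\mathbb E\,\mathrm e^{-2tY_1}\sim\frac{(2t)^{-l-1}}{\Gamma\big((l+3)/2\big)}.$$
Let $\mathcal Z'$ be $\mathcal Z$ with this entry set to zero. Its coefficients are at most $Y_2^{-1/2}$. By (2.4), $Y_2$ stochastically dominates the lowest point for parameter $l+1$, so $\mathbb EY_2^{-l-3/2}<\infty$. Together with (6.5), this shows that $\|\mathcal Z'\|^2$ has a finite moment of order $l+\frac32$. Its tail is therefore negligible, and (1.6) follows from $\big|\sqrt{\nu_1}-|\mathcal Z_{11}|\big|\le\|\mathcal Z'\|$.

### C. The total occupation

From (3.1) we have the exact representation
$$\mathcal N=\mathrm{Tr}\,ZZ^\dagger=\sum_{i\le j}\frac{\mathcal E_{ij}}{\omega_i+\omega_j},\tag{6.6}$$
where the $\mathcal E_{ij}$ are independent standard exponential variables, independent of the frequencies. The sum is of order $N$. We extract its leading term by partial integration.

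Let $P$ be the symmetrized density of $y_1,\dots,y_N$. For a smooth function $f$ that is constant near infinity, write $f_i=f(y_i)$ and define
$$\begin{aligned}\mathcal A(f)&=P^{-1}\sum_i\partial_i(f_iP)\\&=\sum_{i<j}\Big(2\,\frac{f_i-f_j}{y_i-y_j}+\frac{f_i+f_j}{y_i+y_j}\Big)+\sum_i\Big(f_i'+\frac{lf_i}{y_i}-\frac{f_i}{\sqrt N}\Big).\end{aligned}$$
With this notation, (6.6) becomes
$$\frac{\mathcal N-N/2}{\sqrt N}=\sum_{i\le j}\frac{\mathcal E_{ij}-1}{y_i+y_j}-\frac{l-1}2\sum_j\frac1{y_j}+\frac12\mathcal A(1).\tag{6.7}$$
For $l\ge1$ the density vanishes at $y_i=0$, so $\mathbb E\mathcal A(1)=0$. By (3.5) we obtain, for every $N$,
$$\mathbb E\mathcal N=\frac N2-\frac{l-1}2\Big(\prod_{j=0}^{N-1}\frac{l+2j+1}{l+2j}-1\Big)\qquad(l\ge1).\tag{6.8}$$
In particular, the mean is exactly $N/2$ when $l=1$.

We now pass to the limit in (6.7) for any fixed $l\ge0$. By (6.4), the part of the first sum with $j>I$ has variance at most $\sum_{j>I}j\,\mathbb Ey_j^{-2}\le CI^{-1/2}$. The second sum is a continuous function of $(1/y_j)\in\ell^1$.

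For the last term, choose a smooth $\psi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\psi_R(y)=\psi(y/R)$ and split
$$\mathcal A(1)=\mathcal A(\psi_R)+\mathcal A(1-\psi_R).$$
Direct differentiation gives $\sum_if_i\,\partial_i\mathcal A(f)=\mathcal A(ff')-Q(f)$, where
$$Q(f)=\sum_{i<j}\Big[2\Big(\frac{f_i-f_j}{y_i-y_j}\Big)^2+\Big(\frac{f_i+f_j}{y_i+y_j}\Big)^2\Big]+\sum_i\Big(f_i'^2+\frac{lf_i^2}{y_i^2}\Big).$$
If $f$ vanishes near zero, partial integration produces no boundary terms. Then $\mathbb E\mathcal A(ff')=0$ and $\mathbb E\mathcal A(f)^2=\mathbb EQ(f)$.

For $f=\psi_R$, a term of $Q$ with largest index $j$ vanishes unless $y_j>R$, and it is at most $C/y_j^2$ with $C$ independent of $R$. Therefore, for every large $I$,
$$\mathbb E\mathcal A(\psi_R)^2\le C\sum_jj\,\mathbb E\big[y_j^{-2};\,y_j>R\big]\le C\big(I^2R^{-2}+I^{-1/2}\big).$$
So $\mathcal A(\psi_R)\to0$ in $L^2$ as $R\to\infty$, uniformly in $N$.

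In $\mathcal A(1-\psi_R)$, the term containing $N^{-1/2}$ tends to zero in probability. The remainder is a continuous function of the ordered sequence $(1/y_j)\in\ell^1$, because a pair term with $y_j>4R$ is $O(1/y_j)$ and vanishes unless $y_i<2R$.

For fixed cutoffs $I$ and $R$, the truncated terms of (6.7) thus converge jointly in law. The uniform $L^2$ bounds pass to the limit by Fatou's lemma and allow both cutoffs to be removed. We conclude that (6.7) converges in law to
$$\Xi_l=\sum_{i\le j}\frac{\mathcal E_{ij}-1}{Y_i+Y_j}+\Phi_l(Y),\tag{6.9}$$
where $\Phi_l$ is an almost surely finite function of the hard-edge process alone.

Finally, condition on everything except $\mathcal E_{11}$. Then $\Xi_l$ has a density bounded by $2Y_1$, so the conditional probability of $|\Xi_l|\le t$ is at most $4tY_1$. Consequently
$$\mathbb P(|\Xi_l|>t)\ge\tfrac12\,\mathbb P\Big(Y_1\le\frac1{8t}\Big),$$
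and (6.3) completes the proof of (1.7).
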